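# Optimal Decision Trees of Every Size: Under SETH, Weighted One-Dimensional k-Means for All k Takes $n^{2-o(1)}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree with $k$ leaves cuts $n$ weighted points on a line into $k$ cells, and pays the weighted squared distances to the cell means. Its optimal cost is the one-dimensional $k$-means cost. One value of $k$ can be solved in $O(n\log n)$ operations, and dynamic programming solves all $k\le K$ in $O(nK)$. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that the exponent of the second bound is optimal for $K=\lfloor n^\kappa\rfloor$ and every rational $\kappa\in(0,1]$, even when coordinates and weights are polynomially bounded integers. For unit weights we prove a lower bound of $n^{3/2-o(1)}$ under SETH. This gives a conditional negative answer to a question of Grønlund et al. When the cell costs are an arbitrary Monge function given by an oracle, we prove an unconditional bound of $\Omega(nK/\log K)$ evaluations.

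## 1 Cost Curve of Optimal Decision Trees

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. A *weighted set* is a finite set $P\subset\mathbb R$ with a weight $w(p)>0$ for each point. For $Q\subseteq P$, the total weight is $w(Q)$ and the weighted mean is $\mu(Q)$. A *cell* is a set of consecutive points of $P$, and a *partition* is always a partition into cells.

Time is measured on a word RAM with words of logarithmic length. SETH [7] states that for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Our reductions are deterministic, so the randomized version of SETH gives the same bounds for randomized algorithms.

### 1.2 Definitions

Let $\beta(\emptyset):=0$ and
$$\beta(Q):=\sum_{p\in Q}w(p)\,(p-\mu(Q))^2 .$$
The *cost* of a partition is the sum of $\beta$ over its cells. The leaves of a decision tree on the line form a partition, and every partition into $k$ cells comes from a tree of height $\lceil\log_2k\rceil$. So we define
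$$opt(P,k):=\text{the least cost of a partition of $P$ into at most $k$ cells},$$
with $opt(\emptyset,k)=0$ and $opt(P,0)=\infty$ for $P\neq\emptyset$. Nearest-center assignment on a line produces cells, so this is also the optimal weighted $k$-means cost. The *$K$-curve* of $P$ is the sequence $opt(P,1),\dots,opt(P,K)$.

We use two standard identities. For a nonempty $Q$, a real $c$ and a point $q\notin Q$,
$$\beta(Q)=\sum_{p\in Q}w(p)(p-c)^2-\frac{\big(\sum_{p\in Q}w(p)(p-c)\big)^2}{w(Q)},\tag{1}$$
$$\beta(Q\cup\{q\})-\beta(Q)=\frac{w(q)\,w(Q)}{w(q)+w(Q)}\,(q-\mu(Q))^2.\tag{2}$$
We call $\sum_{p\in Q}w(p)(p-c)$ the *moment* of $Q$ about $c$.

A function $\alpha(u,v)$ of integers $0\le u\le v\le n$ with $\alpha(u,u)=0$ is *Monge* if
$$\alpha(u,v)+\alpha(u',v')\le\alpha(u,v')+\alpha(u',v)\qquad\text{for }u\le u'\le v\le v'.\tag{3}$$
For points $p_1<\dots<p_n$, the function $\alpha(u,v)=\beta(\{p_{u+1},\dots,p_v\})$ is Monge (Lemma 5).

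### 1.3 Results

The manuscript [1] looks for fast ways to approximate optimal decision trees. Its Section 2 uses the leaf cost $\beta$, and its Section 5 gives a $2^h$-approximation for trees of height $h$ on a line with a superadditive interval cost. One purpose of such tools is to tune the number of leaves [8], which calls for the optimal cost at many values of $k$.

A single value of $k$ is now well understood. After the work of Aggarwal, Schieber and Tokuyama [2] and of Schieber [9], Chi and Lian [4] obtained an $O(n\log n)$ algorithm, which allows weights. For the $K$-curve, the best known bound on sorted input is still the $O(nK)$ of Wu [12]. Grønlund et al. [6, Section 2.4] ask whether the whole curve can be computed in time $n\log^{O(1)}n$. We know of no earlier polynomially superlinear lower bound for it. We prove the following.

| Input | Range of $K$ | Lower bound | Assumption |
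|---|---|---|---|
| Polynomially bounded integer coordinates and weights (Theorem 1) | $\lfloor n^\kappa\rfloor$, rational $\kappa\in(0,1]$ | $(nK)^{1-o(1)}$ time | SETH |
| A subset of $[4n]$, unit weights (Theorem 2) | $\lfloor 3\sqrt n\rfloor$ or larger | $n^{3/2-o(1)}$ time | SETH |
| An oracle for a Monge cost (Theorem 3) | large enough $K\le n$ | $\Omega(nK/\log K)$ evaluations | none |

So in the worst case, for weighted points, solving all sizes together is essentially no cheaper than solving each size separately.

For unit weights our bound matches $O(nK)$ at $K=\Theta(\sqrt n)$. At $K=n$ it leaves a gap between $n^{3/2}$ and $n^2$. All three bounds concern exact or highly accurate values, and they do not exclude fast $(1+\varepsilon)$-approximations for constant $\varepsilon$.

## 2 Progressions Through Given Sets

### 2.1 Definitions

Let $A_0,\dots,A_J\subseteq\{0,\dots,U\}$. A *progression* through these sets is a pair of integers $(x,s)$ such that $x+js\in A_j$ for every $j$. Its *difference* is $s$.

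We reduce satisfiability to finding a progression. Encoding assignments by residues modulo small primes goes back to Stockmeyer and Meyer [10], and Chinese remaindering is used in fine-grained reductions in [3, 11].

### 2.2 Analysis

**Lemma 1.** *Fix $r$. Consider an $r$-CNF formula with $\nu=\nu_1+\nu_2$ variables, where $\nu_1\ge\nu_2$. There are positive integers*
$$J\le\nu^{O(r)},\qquad S\le2^{\nu_2+o(\nu)},\qquad S\le U\le 2^{\nu_1+o(\nu)},$$
*depending only on $r,\nu_1,\nu_2$, and sets $A_0,\dots,A_J\subseteq\{0,\dots,U\}$, all computable in time $2^{\nu_1+o(\nu)}$, such that:*

1. *If the formula is satisfiable, there is a progression with $0\le s<S$.*
2. *If it is not satisfiable, there is no progression.*

*Proof.* Let $b=\lceil2\log_2\nu\rceil$. Split the first $\nu_1$ variables into $\lceil\nu_1/b\rceil$ blocks of the *first kind*, and the others into $\lceil\nu_2/b\rceil$ blocks of the *second kind*, each of size at most $b$. Give every block its own prime in $(2^b,2^{b+1}]$. This interval contains $\Omega(2^b/b)$ primes, which is enough for large $\nu$.

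An integer $t$ *assigns* to a block with prime $p$ the lowest bits of $t\bmod p$. Let $Q_1$ and $Q_2$ be the products of the primes of each kind. Then $Q_i\le2^{(b+1)(\nu_i/b+1)}=2^{\nu_i+o(\nu)}$. Put
$$J=2^{(b+1)r},\qquad S=Q_2,\qquad U=Q_1+JQ_2 .$$

A clause $C$ meets at most $r$ blocks. By the Chinese remainder theorem there is $j(C)\in\{0,\dots,J\}$ that is $0$ modulo the primes of its blocks of the first kind, and $1$ modulo the primes of its blocks of the second kind. Let $A_j$ consist of those $t\in\{0,\dots,U\}$ whose assignment satisfies every clause $C$ with $j(C)=j$.

For integers $x,s$, let $\sigma(x,s)$ be the assignment that reads blocks of the first kind from $x$ and blocks of the second kind from $x+s$. The integer $x+j(C)s$ gives the variables of $C$ the same values as $\sigma(x,s)$. Hence every progression gives a satisfying assignment.

Conversely, every assignment equals $\sigma(x,s)$ for some $0\le x<Q_1$ and $0\le s<Q_2$. Then all the numbers $x+js$ lie in $\{0,\dots,U\}$, and if the assignment is satisfying, $(x,s)$ is a progression. $\square$

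## 3 Exponential Grid

Exponentially increasing grids appear in [1, Section 2] as sets of allowed thresholds. Here such a grid is part of the input. We put a fixed center next to it, and show that the number of leaves controls exactly how many grid points this center serves.

### 3.1 Definitions

Let $R\ge2$ be an integer, let $\gamma=1+1/R$, and let $m$ be the least integer with $\gamma^m\ge200R^2$. Then
$$2\le\gamma^R<3,\qquad R<m=O(R\log R),\qquad\gamma^m\le400R^2 .$$
The grid consists of $\gamma,\gamma^2,\dots,\gamma^m$, with unit weights. For integers $0\le a\le m$ and $\ell\ge0$ define
$$
\begin{aligned}
f(a,\ell)&:=\sum_{v=1}^a(\gamma^v-1)^2+opt(\{\gamma^{a+1},\dots,\gamma^m\},\ell),\\
\tau(a)&:=\frac12\sum_{v=1}^a(\gamma^v-1).
\end{aligned}
$$
Thus $f(a,\ell)$ is the cost when a center at $1$ serves $a$ points and $\ell$ leaves serve the rest.

We have $\tau(0)=0$, and $\tau$ grows by less than $1$ per step up to $a=R$. Since $\gamma^v-1\ge v/R$, we also have $\tau(R-1)\ge(R-1)/4$. Therefore
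$$\text{every }d\in[0,(R-1)/4]\text{ has an }a<R\text{ with }|\tau(a)-d|\le\tfrac12.\tag{4}$$

### 3.2 Analysis

**Lemma 2.** *For every $a\in\{0,\dots,R-1\}$ there are a real $\lambda\ge0$ and an integer $0\le\ell\le m$ such that for all $a',\ell'$,*
$$f(a',\ell')+\lambda\ell'\ \ge\ f(a,\ell)+\lambda\ell .$$
*If $a'\neq a$, the two sides differ by at least $1/(18R^2)$.*

*Proof.* For $\lambda\ge0$ let
$$G_\lambda(u):=\min_{\ell}\big(opt(\{\gamma^{u+1},\dots,\gamma^m\},\ell)+\lambda\ell\big),$$
and for $v\in[m]$ let
$$\varphi_\lambda(v):=\gamma^{-2v}\big(G_\lambda(v-1)-G_\lambda(v)\big).$$
The value $\varphi_\lambda(v)$ is continuous in $\lambda$, and $\varphi_0(v)=0$. Put $\lambda_1=5000R$.

*Step 1: for $\lambda\le\lambda_1$, the function $\varphi_\lambda$ is nonincreasing in $v$.*

Let $u<m$. Scaling by $\gamma$ shows that $\gamma^2G_\lambda(u)$ is the optimal cost of $\{\gamma^{u+2},\dots,\gamma^{m+1}\}$ with a charge of $\gamma^2\lambda$ per cell. If $\gamma^{m+1}$ is not alone in its cell, then by (2) splitting it off saves at least
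$$\tfrac12(\gamma^{m+1}-\gamma^m)^2\ge20000R^2\ge\gamma^2\lambda .$$
So it is alone in some optimal partition, and
$$\gamma^2G_\lambda(u)=G_{\gamma^2\lambda}(u+1)+\gamma^2\lambda .$$
For $v\in[m-1]$, subtract this identity at $u=v$ from the identity at $u=v-1$:
$$\gamma^2\big(G_\lambda(v-1)-G_\lambda(v)\big)=G_{\gamma^2\lambda}(v)-G_{\gamma^2\lambda}(v+1)\ge G_\lambda(v)-G_\lambda(v+1).$$
The inequality is Lemma 6 in Appendix A. Dividing by $\gamma^{2v+2}$ gives $\varphi_\lambda(v)\ge\varphi_\lambda(v+1)$.

*Step 2: $\varphi_{\lambda_1}(v)\ge1$ for every $v\in[R]$.*

Take an optimal partition for $G_{\lambda_1}(v-1)$. Let $\{\gamma^v,\dots,\gamma^u\}$ be its first cell, with mean $\mu$.

Suppose that $\mu<2\gamma^v$. The geometric mean $\gamma^{(u+v)/2}$ is at most $\mu$, so $\gamma^u<4\gamma^v<12$. Hence the first cell has at most $2R$ points, and there is a second cell, with mean $\mu'$. By optimality $\gamma^{u+1}$ is at least as close to $\mu'$ as to $\mu$, so $\mu'\le2\gamma^{u+1}<48$. Merging the two cells therefore costs at most $2R\cdot48^2<\lambda_1$ and saves $\lambda_1$. This is a contradiction.

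So $\mu\ge2\gamma^v$. Deleting $\gamma^v$ from the partition saves at least $(\mu-\gamma^v)^2\ge\gamma^{2v}$, as required.

*Step 3: choosing $\lambda$.*

Let $\rho(v)=(1-\gamma^{-v})^2$. This function is increasing for $v\ge0$, takes values in $[0,1)$, and satisfies
$$\rho(a+1)-\rho(a)\ge(\gamma^{-a}-\gamma^{-a-1})^2\ge\frac1{9R^2}.$$
By Step 2 and continuity, some $\lambda\in[0,\lambda_1]$ has
$$\varphi_\lambda(a+1)=\tfrac12\big(\rho(a)+\rho(a+1)\big).$$
Let $\Psi(v)=\min_\ell(f(v,\ell)+\lambda\ell)$. For $v\in[m]$,
$$\Psi(v)-\Psi(v-1)=\gamma^{2v}\big(\rho(v)-\varphi_\lambda(v)\big).$$
By Step 1 this is at most $-1/(18R^2)$ for $v\le a$, and at least $1/(18R^2)$ for $v>a$. Choose $\ell\le m$ that attains $\Psi(a)$. $\square$

## 4 (No) Fast Curve For Weighted Points

### 4.1 Construction Overview

We put very heavy points, called *anchors*, at $0,2,\dots,2J+2$. Midway between each two consecutive anchors we put a *cloud* of $N$ points. An optimal tree cuts cloud $j$ after some number $t_j$ of its points. We choose the positions inside the clouds so that the cost contains the term
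$$\sum_j(t_j-t_{j-1})^2+\sum_j\theta_j(t_j),$$
where the penalties $\theta_j$ are ours to choose. This is the energy of an elastic chain in an external potential, as in the Frenkel–Kontorova model [5].

Beyond each outer anchor we put an exponential grid. The grid points served by that anchor pull its mean outwards. When the two pulls both equal $\tau$, each square becomes $(t_j-t_{j-1}-\tau)^2$, up to an additive constant. All progressions whose difference is an integer nearest to $\tau$ are then tied, apart from their penalties.

By Lemma 2, varying the number of leaves produces every pull we need. So for each difference, some entry of the curve searches through all starting points.

### 4.2 Pseudo-Code

**Algorithm 4.1:** $\text{Weighted-Instance}(J,N,S,\theta)$

> **comment:** $J,N,S$ are positive integers and $\theta_0,\dots,\theta_J:\{0,\dots,N\}\to\{0,1\}$
>
> $R\leftarrow8S+1$, and $\gamma,m$ as in Section 3.1
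>
> $K_0\leftarrow J+2+2m$, $\quad n\leftarrow K_0+(J+1)N$
>
> $Z\leftarrow400n^2$, $\quad H\leftarrow Z^2$, $\quad M\leftarrow Z^6$
>
> $V_0(t)\leftarrow\frac12(2t-N)^2+t^2+\theta_0(t)$
>
> $V_j(t)\leftarrow(2t-N)^2+\theta_j(t)$ for $0<j<J$
>
> $V_J(t)\leftarrow\frac12(2t-N)^2+(N-t)^2+\theta_J(t)$
>
> **for** $j\leftarrow0$ **to** $J+1$ **do** add anchor $j$ at $2j$, with weight $M$
>
> **for** $j\leftarrow0$ **to** $J$ **and** $i\leftarrow1$ **to** $N$ **do**
>
> $\qquad\xi_{j,i}\leftarrow\big(V_j(i)-V_j(i-1)\big)/(4M)$
>
> $\qquad$ add $2j+1+\xi_{j,i}$ to cloud $j$, with weight $1$
>
> **for** $v\leftarrow1$ **to** $m$ **do**
>
> $\qquad$ add $-H(\gamma^v-1)$ to the left grid, with weight $1/(2H)$
>
> $\qquad$ add $2J+2+H(\gamma^v-1)$ to the right grid, with weight $1/(2H)$
>
> **return** the resulting weighted set $P_\theta$

The set $P_\theta$ has $n$ points. We have $R\le n$, $\gamma^m\le Z$ and $|\xi_{j,i}|\le N/M$. The second differences of each $V_j$ are at least $6-2=4$, so the points of a cloud increase with $i$, with gaps of at least $1/M$. We write $P_0$ for the set obtained when all penalties are zero.

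### 4.3 Construction Guarantees

Let $J+2\le k\le K_0$. A *$k$-configuration* consists of

- a vector $t\in\{0,\dots,N\}^{J+1}$, indexed from $0$;
- integers $a_1,a_2\in\{0,\dots,m\}$;
- integers $\ell_1,\ell_2\ge0$ with $\ell_1+\ell_2\le k-J-2$, such that both $f(a_i,\ell_i)$ are finite.

Its *value* is
$$\frac{MH}2\big(f(a_1,\ell_1)+f(a_2,\ell_2)\big)+E\big(t,\tau(a_1),\tau(a_2)\big)+\sum_{j=0}^J\theta_j(t_j),$$
where
$$E(t,\tau_1,\tau_2):=\sum_{j=1}^J(t_j-t_{j-1})^2+2\tau_1t_0+2\tau_2(N-t_J)-\tau_1^2-\tau_2^2 .$$
Since $\tau(m)\le nZ/2$, every configuration has $|E|\le Z^3$. Let $W_\theta(k)$ be the least value of a $k$-configuration, and let
$$B_\theta:=\sum_{j=0}^J\Big(\sum_{i=1}^N(1-\xi_{j,i})^2-\frac{V_j(0)}M\Big).$$

A configuration describes a partition into at most $k$ cells, in which the anchors lie in distinct cells. The first $t_j$ points of cloud $j$ join anchor $j$, and the others join anchor $j+1$. The innermost $a_1$ points of the left grid and $a_2$ points of the right grid join the outer anchors. The rest of the two grids are split optimally into at most $\ell_1$ and $\ell_2$ cells.

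**Lemma 3.** *If the partition described by a $k$-configuration has cost $c$, then $M(c-B_\theta)$ is within $1/10$ of the value of the configuration. Moreover,*
$$\big|M\big(opt(P_\theta,k)-B_\theta\big)-W_\theta(k)\big|\le\tfrac1{10}.$$

*Proof.* Apply (1) to each cell that contains an anchor, with the anchor as reference point. We first add up everything except the squared moments. The two grids contribute $\frac H2(f(a_1,\ell_1)+f(a_2,\ell_2))$. Cloud $j$ contributes
$$\sum_{i\le t_j}(1+\xi_{j,i})^2+\sum_{i>t_j}(1-\xi_{j,i})^2=\sum_{i}(1-\xi_{j,i})^2+\frac{V_j(t_j)-V_j(0)}M .$$

If the offsets $\xi_{j,i}$ are ignored, the moments of the anchor cells are
$$T_0=t_0-\tau(a_1),\qquad T_j=t_{j-1}+t_j-N\ \ (j\in[J]),\qquad T_{J+1}=\tau(a_2)-(N-t_J).$$
The true moment $T_j'$ differs from $T_j$ by at most $2N^2/M\le Z/M$, and both are at most $nZ$ in absolute value. The weight of the cell is $M+\omega_j$ with $0\le\omega_j\le n$. Therefore
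$$\sum_j\Big|\frac{M\,T_j'^2}{M+\omega_j}-T_j^2\Big|\le n\cdot\frac{n^3Z^2+2nZ^2}{M}\le\frac1{10}.\tag{5}$$
The identity $(u+v-N)^2=\frac12(2u-N)^2+\frac12(2v-N)^2-(u-v)^2$ gives
$$\sum_jV_j(t_j)-\sum_jT_j^2=E\big(t,\tau(a_1),\tau(a_2)\big)+\sum_j\theta_j(t_j).$$
This proves the first claim.

For the second claim it suffices to show that an optimal partition into at most $k$ cells is described by a configuration. Sending every point to its nearest anchor costs at most $mHZ^2+4n<2M$, whereas a cell with two anchors costs at least $2M$. So the anchors lie in distinct cells, and every other cell lies inside one cloud or one grid.

Suppose that some cell lies inside a cloud, say cloud $j$. Merge all such cells of cloud $j$ into the cell of anchor $j$. The mean of that cell was within $nZ/M$ of its anchor, so the cost increases by at most $4n$.

Now at most $k-1$ cells remain, so fewer than $2m$ cells have no anchor. Hence one of the grids has a point that is not alone in its cell. The outermost such point is an extreme point of its cell, at distance at least $H/R$ from the rest of the cell. By (2), splitting it off saves at least $H/(4R^2)>4n$. This contradicts optimality. So every cloud point shares a cell with an adjacent anchor, as required. $\square$

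**Lemma 4.**

1. *Suppose that all the differences $t_j-t_{j-1}$ of a vector $t\in\{0,\dots,N\}^{J+1}$ equal the same $d\in\{0,\dots,2S\}$. Then for some $k\in\{J+2,\dots,K_0\}$, a configuration with vector $t$ attains $W_0(k)$.*
2. *Suppose that all entries of $t$ are even and that its differences are not all equal. Then every $k$-configuration with vector $t$ has value at least $W_0(k)+2$.*

*Proof.* For the first part, use (4) to choose $a<R$ with $|\tau(a)-d|\le1/2$. Take $\lambda$ and $\ell$ from Lemma 2, and let $k=J+2+2\ell$. Every $k$-configuration has $\ell_1+\ell_2\le2\ell$. Two applications of Lemma 2 therefore give
$$f(a_1,\ell_1)+f(a_2,\ell_2)\ge2f(a,\ell).$$
Unless $a_1=a_2=a$, the excess is at least $1/(18R^2)$. It then adds at least $MH/(36R^2)>2Z^3$ to the value, which is more than any change in $E$.

So $W_0(k)$ is attained by $a_1=a_2=a$ and $\ell_1=\ell_2=\ell$, together with any vector that minimizes $E(\cdot,\tau,\tau)$, where $\tau=\tau(a)$. Now
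$$E(t,\tau,\tau)=\sum_{j=1}^J(t_j-t_{j-1}-\tau)^2+2\tau N-(J+2)\tau^2,$$
and $d$ is an integer nearest to $\tau$. So the given vector is a minimizer.

For the second part, some $0<j<J$ has $|t_{j-1}-2t_j+t_{j+1}|\ge2$. Move $t_j$ by one towards $(t_{j-1}+t_{j+1})/2$. It stays in $\{0,\dots,N\}$, and $E$ changes by
$$2-2|t_{j-1}-2t_j+t_{j+1}|\le-2 .$$
The penalties are nonnegative, so the claim follows. $\square$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Assume SETH, and let $\kappa\in(0,1]$ be rational and $\delta>0$. Then no algorithm running in time $O(n^{1+\kappa-\delta})$ computes the $\lfloor n^\kappa\rfloor$-curve of $n$ sorted weighted points, whose coordinates and weights are integers of absolute value at most $n^c$. This holds even if each entry may have additive error $1$.*

*Proof.* Suppose that such an algorithm exists. We may assume that $\delta<\kappa$.

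Given an $r$-CNF formula with $\nu$ variables, apply Lemma 1 with $\nu_2=\lfloor\kappa\nu/(1+\kappa)\rfloor$. The numbers $J$ and $S$ determine $K_0\le2^{\nu_2+o(\nu)}$. Let $N=2\max\{U,\lceil K_0^{1/\kappa}\rceil\}$. Put $\theta_j(t)=0$ if $t/2\in A_j$, and $\theta_j(t)=1$ otherwise. The sets $P_\theta$ and $P_0$ then have
$$n\le2^{\nu/(1+\kappa)+o(\nu)}\qquad\text{and}\qquad K_0\le\lfloor n^\kappa\rfloor .$$

If the formula is satisfiable, take a progression with $0\le s<S$ and put $t_j=2(x+js)$. This vector has no penalty. By Lemma 4(1), $W_\theta(k)=W_0(k)$ for some $k$.

If the formula is not satisfiable, every vector either has a penalty or satisfies the hypothesis of Lemma 4(2). So $W_\theta(k)\ge W_0(k)+1$ for every $k$.

Consider the numbers
$$\Delta_k:=M\big(opt(P_\theta,k)-B_\theta\big)-M\big(opt(P_0,k)-B_0\big),\qquad J+2\le k\le K_0 .$$
By Lemma 3, their minimum is at most $1/5$ in the first case and at least $4/5$ in the second. The numbers $B_\theta$ and $B_0$ are explicit. So the two curves decide satisfiability.

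It remains to make the input integral. Replace each coordinate by a multiple of $Z^{-17}$ within distance $Z^{-17}$ of it. Fixed-point arithmetic with $O(\log n)$ bits suffices for this, also for the powers of $\gamma$. The order of the points is preserved. The total weight is at most $nM$ and the diameter is at most $3Z^3$. So the cost of any partition changes by at most $7nMZ^{-14}\le1/(100M)$.

Now multiply the coordinates by $Z^{17}$ and the weights by $2H$. All numbers become integers of absolute value at most $Z^{21}\le n^c$. An additive error of $1$ in the new costs is less than $1/(100M)$ in the old units, so the two cases can still be distinguished.

The total time is $2^{(1-\delta/(1+\kappa))\nu+o(\nu)}$. The saving in the exponent does not depend on $r$, which contradicts SETH. $\square$

All costs in these instances are polynomially bounded. So Theorem 1 also holds for a relative error of $n^{-c'}$, where $c'$ is another absolute constant.

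## 5 (No) Fast Curve For Unit Weights

Without weights we have no anchors. We use instead the ties of the evenly spaced set $[n]$. Its optimal partitions into $k$ cells have cells of sizes $L$ and $L+1$, where $L=\lfloor n/k\rfloor$, in any order. A small perturbation makes some cut positions expensive, and the best order then has to find a progression.

**Theorem 2.** *Assume SETH and let $\delta>0$. Then no algorithm running in time $O(n^{3/2-\delta})$ computes the $\lfloor3\sqrt n\rfloor$-curve of a set of $n$ integers from $[4n]$ with unit weights. This holds even if each entry may have additive error $1$.*

*Proof.* We may assume that $\delta<1/2$. Split the variables of an $r$-CNF formula into three nearly equal parts. Enumerate the $\Gamma\le2^{\nu/3+1}$ assignments to one part, and apply Lemma 1 to each remaining formula. For every $g\in[\Gamma]$ this gives sets $A_{g,0},\dots,A_{g,J}\subseteq\{0,\dots,U\}$, with $U\le2^{\nu/3+o(\nu)}$. If the formula is satisfiable, some family has a progression with $0\le s\le U$. Otherwise no family has a progression.

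*Open positions.* Let
$$\Lambda=J+3,\qquad L_0=4\Lambda(U+\Gamma+1),\qquad D=4L_0^2,$$
$$D'=D+2(\Gamma+1)\Lambda L_0,\qquad n=D'+D .$$
Then $n\le9L_0^2\le2^{2\nu/3+o(\nu)}$. Residues below are taken modulo $\Lambda$. A position in $\{0,\dots,n\}$ is *open* if it is one of the following:

- a position outside $[D,D']$;
- a position of residue $0$ in $[D,D'-2L_0]$;
- a position of residue $\Lambda-1$ in $[D+2L_0,D']$;
- a *test position* $z(g,j,t):=D+2g\Lambda L_0+jL_0+\Lambda t+j+1$, where $t\in A_{g,j}$.

The position $z(g,j,t)$ has residue $j+1$, and $\Lambda t+j+1\le L_0/4$. The test positions of one family are more than $4L_0$ away from those of any other family, and from $D$ and $D'$.

Call $L$ *admissible* if $L=L_0+\Lambda s$ with $0\le s\le U$. In that case $L+1\le5L_0/4$. An *open $L$-walk* is a sequence $0=z_0<\dots<z_k=n$ of open positions whose steps are all $L$ or $L+1$.

*A satisfiable formula gives an open walk.* Let $(x,s)$ be a progression of family $g$ with $0\le s\le U$, and let $L=L_0+\Lambda s$. The positions $z(g,j,x+js)$ are $L+1$ apart. One more step of $L+1$ at each end reaches residue $0$ on the left and residue $\Lambda-1$ on the right. Continue in both directions by steps of $L$ until leaving $[D,D']$.

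The remaining distances to $0$ and to $n$ are at least $D-L\ge L^2$. So each is a sum of steps $L$ and $L+1$. This gives an open $L$-walk. It has a step of length $L$, so its number of steps $k$ satisfies $\lfloor n/k\rfloor=L$.

*An open walk gives a progression.* Take an open $L$-walk, where $L=L_0+\Lambda s$ is admissible. It visits $[D,D+2L_0)$, necessarily at residue $0$. It later visits $(D'-2L_0,D']$, necessarily at residue $\Lambda-1$. Each step raises the residue by $0$ or $1$. So between these visits there is a stretch of consecutive test positions that runs through the residues $1,\dots,J+1$ in order.

Consecutive positions of this stretch belong to the same family $g$. They cannot have the same index $j$, since then they would differ by at most $\Lambda U<L$. So the stretch is $z(g,0,t_0),\dots,z(g,J,t_J)$, and all its steps are $L+1$. This means that $t_{j+1}-t_j=s$ for all $j$, so family $g$ has a progression.

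*The points.* Let $\psi(z)=0$ if $z$ is open and $\psi(z)=1$ otherwise. For $i\in[n]$ put
$$p_i=i+\tfrac14\big(\psi(i)-\psi(i-1)\big),\qquad P=\{p_1,\dots,p_n\}.$$
These points are increasing. Consider the partition with cuts $0=z_0<\dots<z_e=n$ and cell sizes $d_i=z_i-z_{i-1}$. The sum of the points in cell $i$ is
$$\tfrac12d_i(z_{i-1}+z_i+1)+\tfrac14\big(\psi(z_i)-\psi(z_{i-1})\big).$$
Apply (1) with reference point $0$, and sum by parts using $\psi(0)=\psi(n)=0$. The cost of the partition is
$$C+\sum_{i=1}^e\frac{d_i^3-d_i}{12}+\frac14\sum_{i=1}^{e-1}\psi(z_i)(z_{i+1}-z_{i-1})-\frac1{16}\sum_{i=1}^e\frac{(\psi(z_i)-\psi(z_{i-1}))^2}{d_i},\tag{6}$$
where $C=\sum_{i\in[n]}(p_i^2-i^2)$. If all cuts are open, the last two sums vanish. If $q$ cuts are not open, they contribute at least $q/2-q/8=3q/8$.

Let $b_k$ be the value of the first sum in (6) for $k$ cells whose sizes differ by at most one. Suppose that two sizes differ by at least two, where a missing cell counts as size zero. Moving one unit from the larger to the smaller lowers that sum by at least $1/2$. So every other choice of at most $k$ sizes has value at least $b_k+1/2$.

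Hence $opt(P,k)=C+b_k$ if there is an open $\lfloor n/k\rfloor$-walk with $k$ steps, and $opt(P,k)\ge C+b_k+3/8$ otherwise. The formula is therefore satisfiable exactly when $opt(P,k)=C+b_k$ for some $k$ such that $\lfloor n/k\rfloor$ is admissible. Every such $k$ is at most $n/L_0\le3\sqrt n$.

Multiplying the points by $4$ gives a subset of $[4n]$ and turns the gap $3/8$ into $6$. An algorithm as in the statement would thus decide the formula in time $2^{(1-2\delta/3)\nu+o(\nu)}$ for every $r$, contradicting SETH. $\square$

## 6 Interval Costs Given By An Oracle

We now allow an arbitrary cell cost $\alpha(u,v)$ that can be accessed only by evaluating it, and define the $K$-curve in the same way. Taking $u'=v$ in (3) shows that Monge costs are superadditive. So the next bound also holds for superadditive costs, which are the discrete counterpart of those in [1, Section 5].

**Theorem 3.** *Let $K$ be larger than an absolute constant, and let $n\ge K$. Suppose that a randomized algorithm returns the exact $K$-curve, with probability at least $2/3$, for every nonnegative Monge cost on at most $n$ points. Then on some input it makes $\Omega(nK/\log K)$ evaluations in expectation.*

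*Proof.* Run Algorithm 4.1 with $J=1$, zero penalties, $N=2\lfloor n/8\rfloor$, and the largest $S$ for which $K_0\le K/2$. Then $S=\Theta(K/\log K)$ and $2S\le K/16$. The set $P_0$ has at most $n$ points. Let $\alpha$ be its cell cost.

Let $I(t_0,t_1)$ be the cell of the middle anchor for the vector $(t_0,t_1)$. Call this cell *critical* if $0<t_0\le t_1<N$ and $t_1-t_0\le2S$. There are $\Omega(NS)=\Omega(nK/\log K)$ critical cells. Fix one of them, and let $\alpha'$ be $\alpha$ with the cost of this cell lowered by $1/M$.

We check that $\alpha'$ is Monge. By (1) and (5), $M\beta(I(t_0,t_1))$ is within $1/10$ of a function of $t_0$, plus a function of $t_1$, minus $(t_0+t_1-N)^2$. So each of the four inequalities (7) of Appendix A that involve the fixed cell has slack at least $(2-4/10)/M>1/M$. These inequalities still hold for $\alpha'$, and the inequalities (7) imply (3). The cost $\alpha'$ is also nonnegative, because it is superadditive and single points cost $0$.

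By Lemmas 3 and 4(1), for some $k\le K_0$ the fixed cell belongs to a partition into at most $k$ cells of cost at most $opt(P_0,k)+1/(5M)$. So the $K$-curves of $\alpha$ and $\alpha'$ differ. The algorithm behaves identically on the two inputs until it evaluates the fixed cell. Hence on input $\alpha$ it evaluates this cell with probability at least $1/3$. Summing over the critical cells proves the theorem. $\square$

## A Utilities

Both facts below are known. See [12, 6] for the first, and [2] for the exchange of tails used in the second.

**Lemma 5.** *For weighted points $p_1<\dots<p_n$, the function $\alpha(u,v)=\beta(\{p_{u+1},\dots,p_v\})$ is Monge.*

*Proof.* Inequality (3) is a telescoping sum of inequalities of the form
$$\alpha(u,v)+\alpha(u+1,v+1)\le\alpha(u,v+1)+\alpha(u+1,v),\qquad u<v.\tag{7}$$
Inequality (7) says that adding $p_{v+1}$ to $Q=\{p_{u+2},\dots,p_v\}$ costs no more than adding it to $Q\cup\{p_{u+1}\}$. This is clear if $Q$ is empty. Otherwise it follows from (2), because the second set is heavier and its mean is farther from $p_{v+1}$. $\square$

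**Lemma 6.** *In the notation of Section 3, for every $v\in[m]$, the difference $G_\lambda(v-1)-G_\lambda(v)$ is nondecreasing in $\lambda\ge0$.*

*Proof.* Let $\lambda<\lambda'$. Let $v-1=x_0<\dots<x_e=m$ be optimal cuts for $G_{\lambda'}(v-1)$, and let $v=y_0<\dots<y_q=m$ be optimal cuts for $G_\lambda(v)$. We must show that
$$G_\lambda(v-1)+G_{\lambda'}(v)\le G_{\lambda'}(v-1)+G_\lambda(v).$$

If $q\le e$, use the same two partitions on the left side. This works because $\lambda e+\lambda'q\le\lambda'e+\lambda q$.

If $q>e$, let $i\ge1$ be the least index with $y_i\le x_i$. It exists because $x_e=m$. Then $x_{i-1}\le y_{i-1}<y_i\le x_i$. Exchange the tails to obtain
$$(x_0,\dots,x_{i-1},y_i,\dots,y_q)\qquad\text{and}\qquad(y_0,\dots,y_{i-1},x_i,\dots,x_e).$$
By (3) the total cost does not increase. The first sequence starts at $v-1$ and has $q$ cells, and the second starts at $v$ and has $e$ cells. Using them on the left side gives the same total charge $\lambda q+\lambda'e$ as on the right. $\square$
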